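# The space cost of asynchrony for sums and medians over sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much memory a sliding window sketch loses when elements arrive out of timestamp order. Let the error $\epsilon$ be below an absolute constant, let $V\ge\epsilon^{-2}$ bound the sum in a window, and let $K=\lceil\epsilon^{-1}\log V\rceil$. For a maximum window width $W\ge K$, every sketch that estimates the sum of an asynchronous stream with failure probability $\delta\le1/4$ needs $\Omega(K\min\{\log\log\frac1\delta,\log V\})$ bits. For $W=\Theta(K)$ we give a matching algorithm, whereas synchronous streams need only $\Theta(K)$ bits. For the median of up to $N\ge\epsilon^{-2}$ elements, with timestamps and values from ranges of size $N$, a deterministic sketch needs $\Omega(\epsilon^{-1}\log\frac1\epsilon\log^2N)$ bits. We show that synchronous streams avoid the factor $\log\frac1\epsilon$ when $\epsilon\ge2^{-\sqrt{\log N}}$. The lower bounds place no restriction on how a sketch represents its data. They follow from a new direct sum theorem for approximate counters of small constant error.

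**Keywords** Data streams · Asynchronous streams · Sliding window · Lower bounds · Sum · Median · Approximate counting

## 1 Introduction

A node that monitors a network typically wants statistics of recent observations, and has far too little memory to retain them all. The observations reach it along paths with different delays, so an old one may follow a new one. Xu, Tirthapura and Busch [19] introduced such *asynchronous* streams into the study of sliding windows, and gave small sketches for the sum and the median.

*The cost of asynchrony.* The sketches of [19] store $O(\epsilon^{-2}\log\frac1\delta)$ elements at each of logarithmically many levels. The only lower bound available to its authors came from *synchronous* streams, whose timestamps never decrease, and they asked for the gap to be closed. Later algorithms reduced the gap to logarithmic factors. This leaves the question of whether disorder costs any bits at all. We show that it does, for both aggregates.

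*Model.* An element is a pair $(v,t)$ of a positive integer value and an integer timestamp. The current time $c$ is a nondecreasing integer known to the sketch, and $t\le c$ when the element arrives. A query names a width $w\le W$. It concerns the multiset $R_w$ of received elements with timestamps in $[c-w,c]$. For the sum, we are promised that the values in $R_W$ always total at most $V$. For the median, we are promised that $|R_W|\le N$ and that values are at most $U$.

*Space* is the worst case number of bits kept between updates. Our lower bounds allow free access to a random string, and our algorithms are not optimized for time. Throughout, $\epsilon$ is below a sufficiently small absolute constant, $V,N\ge\epsilon^{-2}$, and $0\le\delta\le1/4$. Deterministic sketches have $\delta=0$. Logarithms are to base 2, and

$$K=\lceil\epsilon^{-1}\log V\rceil,\qquad \lambda(\delta,V)=\min\{\log\log(1/\delta),\ \log V\}.$$

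### 1.1 Contributions

#### 1.1.1 Sum

**Definition 1** An $(\epsilon,\delta)$-sketch for the sum answers any fixed query on any fixed stream within relative error $\epsilon$, with probability at least $1-\delta$. It has the *all-windows guarantee* if, at any fixed time, its answers for all $w\le W$ are simultaneously that accurate with probability at least $1-\delta$.

We prove the following (Theorems 2 and 3).

- For every $W\ge K$, an asynchronous stream requires $\Omega(K\lambda(\delta,V))$ bits, even if all values equal 1. The all-windows guarantee requires $\Omega(K\lambda(\delta/K,V))$ bits.
- For $K\le W=O(K)$, both bounds are tight, while a synchronous stream requires $\Theta(K)$ bits.

In the latter range, the cost of asynchrony is therefore exactly $\Theta(\lambda)$. For example, deterministic counting with constant $\epsilon$ takes $\Theta(\log V)$ bits in order and $\Theta(\log^2V)$ bits out of order. This range describes a busy stream with a coarse clock. For much larger $W$ the cost of storing timestamps can dominate, and we claim no separation for the sum there.

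#### 1.1.2 Median

**Definition 2** A number is an $\epsilon$-median of $R_w$ if at most $(\frac12+\epsilon)|R_w|$ values are smaller than it, and at most that many are larger. An $(\epsilon,\delta)$-sketch for the median returns one with probability at least $1-\delta$.

- If $W\ge\epsilon^{-1}\log N$, $U\ge1/\epsilon$ and $\delta\le\epsilon^2$, an asynchronous stream requires $\Omega(\epsilon^{-1}\log\frac1\epsilon\cdot\log N\cdot\lambda(\delta,N))$ bits (Theorem 4).
- A synchronous stream has a deterministic sketch of $O(\epsilon^{-1}\log N\,(\log(NUW)+\log^2\frac1\epsilon))$ bits (Theorem 5).

Suppose that $U$ and $W$ lie between $N$ and $N^{O(1)}$, and that $\epsilon\ge2^{-\sqrt{\log N}}$. Then asynchrony costs deterministic sketches a factor $\Omega(\log\frac1\epsilon)$, even when all timestamps are distinct.

#### 1.1.3 Union of synchronous streams

Disorder often comes from interleaving $r$ synchronous sources. For $r\le K\le W=O(K)$, the deterministic space complexity of the sum over such a union is $\Theta(K\log(2r)+r\log V)$ (Theorem 6).

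#### 1.1.4 Parallel counters

Our main tool concerns $k$ counters, each receiving $n$ bits, whose totals must be estimated within $\gamma n$ for a small absolute constant $\gamma$. For large $n$ we show that $\Omega(k\log n)$ bits are needed if each estimate fails with probability at most $2^{-n}$. The same holds if the probability that some estimate fails is at most $\min\{1/4,k2^{-n}\}$ (Theorem 1). No relation between $k$ and $n$ is assumed.

### 1.2 Related work

Datar et al. [9] and Gibbons and Tirthapura [11] gave deterministic sketches for synchronous sums. The lower bound of [9] uses geometrically growing weights, which we also use. Arasu and Manku [2] maintain synchronous quantiles by summarizing dyadic runs of the stream. For variable windows their deterministic sketch uses $O(\epsilon^{-1}\log\frac1\epsilon\log^2N)$ words.

Busch and Tirthapura [5] and Cormode et al. [7] gave deterministic asynchronous sketches whose size is linear in $1/\epsilon$ up to logarithmic factors. Counting in a window is a relative error rank query on timestamps, so the nearly optimal sketches of Gribelyuk et al. [12] and Domes and Veselý [10] also apply. Cormode and Veselý [8] proved that deterministic *comparison-based* sketches for such queries store $\Omega(\epsilon^{-1}\log^2(\epsilon N))$ items. Their argument needs a very large universe, and does not apply to sketches that compute with integer timestamps.

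Approximate counting began with Morris [15], and Nelson and Yu [16] determined the space needed for one counter. Two later results are closest to Theorem 1.

Aden-Ali et al. [1] proved that $k$ counters need $\Omega(k\log\log\frac1\delta)$ bits on long streams, even in expectation, provided that the relative error is $O(1/\log\log\frac1\delta)$. Theorem 1 replaces this proviso by a constant error, for worst case space. We need this improvement: at the accuracy of [1], our reduction would embed only about $K/\log\log\frac1\delta$ counters and would give no separation. The idea of charging one memory state for inputs at many time scales comes from [1] and from Braverman et al. [3].

Wang [17] proved an $\Omega(k\log n)$ bound for *deterministic* parallel counters with error $n/3$, when $n\ge3k$. Our reductions could use that theorem in the deterministic cases of Theorems 2 and 4, when $V$ and $N$ are large enough. The randomized bounds and Theorem 6 need $n$ far smaller than $k$. To treat simultaneous correctness we let algorithms reject, an idea used in communication complexity by Molinaro et al. [14].

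Wei and Yi [18] showed that static approximate range counting on an $n\times n$ grid takes $\Theta(\epsilon^{-1}(\log n+\log^2\frac1\epsilon))$ bits. Their lower bound uses binary nets, as does our Lemma 8. Our synchronous median sketch spends that many bits per scale. It combines dyadic runs [2], the quantile sketch of Gupta et al. [13], and fractional cascading [6].

## 2 Parallel counters

Fix $\eta=10^{-8}$ and $\gamma=\eta^2/10$. In the problem $\mathrm{Count}(k,n)$, a vector in $\{0,1\}^k$ arrives in each of $n$ rounds. The algorithm knows the round number. From its final state it produces an estimate $\hat X_i$ of the total $X_i$ of each coordinate $i$. The estimate is *wrong* if $|\hat X_i-X_i|>\gamma n$. We may assume $0\le\hat X_i\le n$.

### 2.1 Intuition

An algorithm that almost never fails must succeed on inputs that are only slightly favored at each step. We use duality to deduce that it holds a running estimate whose *increments* are close to the true increments.

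We then choose an input that fluctuates at $L=\Theta(\log n)$ time scales. If each scale had amplitude $1/L$, an algorithm with constant error could ignore them all. Independent signed fluctuations can have amplitude of order $1/\sqrt L$. The algorithm can still afford to ignore any one scale, but a martingale inequality shows that it cannot ignore most of them. Its state therefore predicts $\Omega(L)$ random signs per counter with constant advantage, which takes $\Omega(kL)$ bits.

### 2.2 Formal description of the input

Let $n=4^L$, where $L$ exceeds a sufficiently large constant. Divide the rounds into $T=2^L$ *phases* of $T$ rounds each. The dyadic intervals of phases form a binary tree of depth $L$. For a phase $t$, write $I_0\supset I_1\supset\dots\supset I_L=\{t\}$ for the intervals containing it, and $I_h'$ for the sibling of $I_h$.

For every counter $i$ and every nonroot interval $I$, choose an independent uniform sign $\xi_i(I)$. Set

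$$y_i(t)=\sum_{h=1}^L\xi_i(I_h),\qquad b=\lfloor\eta T/\sqrt L\rfloor\ \ge\ \eta T/(2\sqrt L).$$

Let $x_i(t)$ be $T/2+b\,y_i(t)$, truncated to $[0,T]$. In phase $t$, counter $i$ receives $x_i(t)$ ones followed by zeros. We denote this distribution by $P$ and its expectation by $E$.

### 2.3 Proof of the lower bound

In Lemmas 1–4 we assume $k\ge10^6$. We fix a deterministic algorithm with at most $2^s$ states per round, whose final state also *accepts* or *rejects*. We assume

$$P[\text{accept}]\ge\frac12,\qquad \frac1k\sum_iP[\text{accept, and }\hat X_i\text{ is wrong}]\le4^{-T}.\tag{1}$$

Let $P'$ be $P$ conditioned on acceptance, with expectation $E'$. Then $P'\le2P$.

Let $M_t$ be the state after phase $t$. Let $Z_t$ consist of $M_t$ and the signs, for all counters, of the intervals containing $t$. The variable $Z_0$ is constant. An interval containing $t+1$ either contains $t$ or begins at $t+1$, so $Z_0,\dots,Z_T$ is a Markov chain under $P$. It remains one under $P'$, because acceptance depends only on $Z_T$.

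For a function $f$ on phases, let $\|f\|$ be the average of $|f(t)|$.

**Lemma 1** *There are real functions $\phi_{i,t}$ such that*

$$\psi_i(t)=\frac{\phi_{i,t}(Z_t)-\phi_{i,t-1}(Z_{t-1})-T/2}{b}$$

*satisfies $\frac1k\sum_iE'\|\psi_i-y_i\|\le2\eta\sqrt L$.*

*Proof* Fix $i$. Choose $\phi_{i,0},\dots,\phi_{i,T}$ to minimize

$$D_i=\sum_{t=1}^TE'\big|x_i(t)-\phi_{i,t}(Z_t)+\phi_{i,t-1}(Z_{t-1})\big|,$$

and set them to zero outside the support of $P'$. The number $D_i$ is the distance from a point to a subspace of a finite dimensional $L^1$ space. It is therefore attained by a functional of norm at most 1 that vanishes on the subspace. In other words, there are functions $g_t(Z_{t-1},Z_t)\in[-1,1]$ with $\sum_tE'[g_tx_i(t)]=D_i$, and functions $u_t(Z_t)$ with

$$E'[g_t\mid Z_{t-1}]=u_{t-1},\qquad E'[g_t\mid Z_t]=u_t,\qquad u_0=u_T=0.$$

Define a Markov chain $Q$ by multiplying the transition probabilities of $P'$ at step $t$ by $(1+g_t/2)/(1+u_{t-1}/2)$. The first identity shows that these are again transition probabilities. By induction, the law of $(Z_{t-1},Z_t)$ under $Q$ has density $1+g_t/2$ with respect to its law under $P'$, and the law of $Z_t$ has density $1+u_t/2$.

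Consequently $\hat X_i$ has the same law under $Q$ and $P'$, while $E_QX_i-E'X_i=D_i/2$. Each multiplier is at most 3, so $Q\le3^TP'$. Writing $p_i=P'[\hat X_i\text{ is wrong}]$, we get

$$D_i/2=E_Q[X_i-\hat X_i]-E'[X_i-\hat X_i]\le2\gamma n+(3^T+1)p_in.$$

By (1), the average of $p_i$ is at most $2\cdot4^{-T}$. For large $T$ the average of $D_i$ is thus at most $5\gamma T^2$. This contributes at most $5\gamma T/b\le\eta\sqrt L$ to the claimed bound.

Finally, truncation moves $T/2+by_i(t)$ by $(b|y_i(t)|-T/2)^+\le b^2y_i(t)^2/(2T)$. Since $E'y_i(t)^2\le2L$, this contributes at most $bL/T\le\eta\sqrt L$. ∎

**Definition 3** Let $H(t)$ be the set of $h\in\{1,\dots,L-1\}$ for which both $I_h$ and $I_{h+1}$ are right children. For $h\in H(t)$, let $\Gamma_{t,h}(f)$ be the average of $f$ on $I_h\cap[1,t]$ minus its average on $I_h'$.

The average size of $H(t)$ is $(L-1)/4$. For $h\in H(t)$, the set $I_h\cap[1,t]$ contains the left half $I_{h+1}'$ of $I_h$.

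We use Burkholder's weak type inequality [4]. If $A_0,\dots,A_L$ is a real martingale and $\mathcal S^2=\sum_{j\ge1}(A_j-A_{j-1})^2$, then $\Pr[\mathcal S>\beta]\le3E|A_L|/\beta$ for every $\beta>0$.

**Lemma 2** *For every function $f$ on phases and every $\beta>0$,*

$$\frac1T\sum_t\sum_{h\in H(t)}\min\{2,\ |\Gamma_{t,h}(f)|/2\}\le2\beta\sqrt L+6L\|f\|/\beta.$$

*Proof* Let $A_j$ be the average of $f$ on $I_j$, and let $d_j=A_j-A_{j-1}$. For uniform $t$, the $A_j$ form a martingale with $E|A_L|=\|f\|$.

Fix $h\in H(t)$. The average of $f$ on $I_h'$ is $A_h-2d_h$. On $I_h$, expand $f-A_h$ in Haar functions and sum over $I_h\cap[1,t]$. Only the functions whose support contains $t$ contribute. The one supported on $I_{j-1}$ contributes at most $|d_j||I_j|$ in absolute value. Since $|I_h\cap[1,t]|\ge|I_{h+1}|$,

$$|\Gamma_{t,h}(f)|\le\sum_{j\ge h}2^{h+1-j}|d_j|.$$

Summing over $h$ gives at most $4\sum_j|d_j|\le4\sqrt L\,\mathcal S$. The inner sum in the lemma is therefore at most $2\beta\sqrt L$ when $\mathcal S\le\beta$, and it is always at most $2L$. Burkholder's inequality completes the proof. ∎

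The next variable measures how well the running estimates predict the signs:

$$Y_t=\sum_{i=1}^k\sum_{h\in H(t)}\xi_i(I_{h+1}')\,\sin\big(\Gamma_{t,h}(\psi_i)/2\big).$$

**Lemma 3** *For some phase $t$, we have $E'Y_t\ge kL/100$.*

*Proof* First replace $\psi_i$ by $y_i$. Write $\Gamma_{t,h}(y_i)=\sum_Ia_I\xi_i(I)$. Common ancestors of $I_h$ and $I_h'$ cancel, so only subintervals of these two occur.

The intervals $j$ levels below $I_h'$ contribute $2^{-j}$ to $\sum_Ia_I^2$. The coefficients $j$ levels below $I_h$ are nonnegative, sum to 1, and are at most $\min\{1,2^{1-j}\}$. Hence $\sum_Ia_I^2\le2+3=5$.

The sign $\xi=\xi_i(I_{h+1}')$ has a coefficient $a\in[\frac12,1]$. Thus $\Gamma_{t,h}(y_i)=a\xi+\zeta$, where $\zeta$ is independent of $\xi$ and $E\zeta^2\le5$. It follows that

$$E\big[\xi\sin((a\xi+\zeta)/2)\big]=\sin(a/2)\,E\cos(\zeta/2)\ge\sin(1/4)\,(1-5/8)>1/11.$$

Let $F_i=\frac1T\sum_t\sum_{h\in H(t)}\xi_i(I_{h+1}')\sin(\Gamma_{t,h}(y_i)/2)$, and let $F$ be the average of the $F_i$. Then $EF\ge(L-1)/44$. Under $P$, the $F_i$ are independent and $|F_i|\le L$. Therefore

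$$|E'F-EF|\le2E|F-EF|\le2L/\sqrt k.$$

Restoring $\psi_i$ changes each sine by at most $\min\{2,|\Gamma_{t,h}(\psi_i-y_i)|/2\}$. Apply Lemma 2 to each realization of $\psi_i-y_i$ with $\beta=\sqrt{\eta L}$, and then apply Lemma 1. This gives

$$\frac1{kT}\sum_tE'Y_t\ge\frac{L-1}{44}-\frac{2L}{\sqrt k}-14\sqrt\eta\,L\ge\frac L{100}.\qquad∎$$

**Lemma 4** $(s+1)\ln2\ge kL/20000$.

*Proof* Fix the phase $t$ of Lemma 3. For $h\in H(t)$, write $I_h'=(a',a]$. Sums of $\psi_i$ telescope, so $\Gamma_{t,h}(\psi_i)$ is a function of $Z_{a'}$, $Z_a$ and $Z_t$. For each possible state $\mu$, let $Y^\mu$ be obtained from $Y_t$ by substituting $\mu$ for the component $M_t$ of $Z_t$. Then $Y_t=Y^{M_t}$.

Reveal first the signs of the intervals containing $t$, and then all other signs in order of the left endpoints of their intervals. The interval $I_{h+1}'$ does not contain $t$ and begins at $a+1$. Hence the coefficient of $\xi_i(I_{h+1}')$ in $Y^\mu$ is known before that sign is revealed.

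Under $P$, the variable $Y^\mu$ is thus a sum of at most $kL$ martingale differences bounded by 1. So $Ee^{\theta Y^\mu}\le e^{\theta^2kL/2}$. By Jensen's inequality,

$$e^{\theta E'Y_t}\le E'e^{\theta Y_t}\le2\sum_\mu Ee^{\theta Y^\mu}\le2^{s+1}e^{\theta^2kL/2}.$$

Take $\theta=1/100$. ∎

**Theorem 1** *There is a constant $n_0$ such that the following holds for every $k\ge1$ and every power of four $n\ge n_0$. A randomized algorithm for $\mathrm{Count}(k,n)$ uses $\Omega(k\log n)$ bits if it has either of these guarantees:*

*(a) on every input, each estimate is wrong with probability at most $2^{-n}$;*

*(b) on every input, the probability that some estimate is wrong is at most $\min\{1/4,\ k2^{-n}\}$.*

*Proof* Let $k\ge10^6$. In case (a), fix the coins so that the average probability of error under $P$ is at most $2^{-n}\le4^{-T}$. Accept always, and apply Lemma 4.

In case (b), fix the coins so that the stated bound holds under $P$. Start with an empty set $J$ of counters. While some $i$ satisfies

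$$P[\text{no estimate in }J\text{ is wrong, but }\hat X_i\text{ is wrong}]>4^{-T},$$

add it to $J$. The events that cause additions are disjoint, so $|J|\le k2^{-n}4^T$.

Extend the algorithm to count the coordinates in $J$ exactly, and to accept exactly when none of their original estimates is wrong. This adds $|J|(2L+1)\le k$ bits and ensures (1). Lemma 4 gives $(s+k+1)\ln2\ge kL/20000$, which proves the claim for large $L$.

If $k<10^6$, then in both cases each estimate is wrong with probability at most $10^62^{-n}\le4^{-T}$. Run $10^6$ copies on separate counters and argue as in case (a). ∎

## 3 Sum of positive integers

### 3.1 Lower bound

A synchronous stream finishes with one timestamp before it starts the next. An asynchronous stream can keep $\Theta(K)$ timestamps in use, and each then acts as a counter.

**Theorem 2** *Let $W\ge K$. An $(\epsilon,\delta)$-sketch for the sum of an asynchronous stream uses $\Omega(K\lambda(\delta,V))$ bits. With the all-windows guarantee it uses $\Omega(K\lambda(\delta/K,V))$ bits. Both bounds hold when all values equal 1.*

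*Proof* Let $g=\lfloor\gamma/(4\epsilon)\rfloor$, $J=\lfloor\frac14\log V\rfloor$ and $k=gJ$. Then $k=\Theta(K)$ and $k\le W$. Divide the counters $1,\dots,k$ into consecutive groups $0,\dots,J-1$ of size $g$.

We solve $\mathrm{Count}(k,n)$ for $n\le V^{1/4}$, holding the clock fixed. When counter $i$ of group $j$ receives a one, insert $2^j$ copies of $(1,c-i)$. The total is at most $ng2^J\le V$.

The windows of widths $i$ and $i-1$ have sums at most $ng2^{j+1}$, and these sums differ by $2^jX_i$. Two correct answers therefore give $X_i$ within $4\epsilon gn\le\gamma n$.

For the first bound, let $n$ be the largest power of four not exceeding $\min\{V^{1/4},\log\frac1{2\delta}\}$, and use Theorem 1(a). If $\delta$ is too large to give $n\ge n_0$, first reduce it to a small enough constant by taking the median of $O(1)$ independent sketches.

For the second bound, use $\min\{V^{1/4},\log(k/\delta)\}$ and Theorem 1(b). Here $n\ge n_0$ because $\epsilon$ is small. ∎

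### 3.2 Formal description of the algorithm

The matching sketch keeps a randomly rounded sum for each dyadic block of time. Its precision is tied to the amount of more recent data.

For $q>0$, the grid $G(q)$ consists of 0 and, for each $j\ge0$, the multiples of $4^{-j}q$ in $[2^jq,2^{j+1}q]$. It has three useful properties:

- Every gap is at most $q$.
- The squares of all the gaps sum to $q^2(1+\sum_j8^j16^{-j})=3q^2$.
- It has $O((1+z/q)^3)$ points in $[0,z]$.

To *round* a number is to replace it by one of its two neighboring grid points at random, preserving its expectation. Grid points are left unchanged.

Let $\Lambda\ge1$ be a parameter, and let $M=\lceil\log V\rceil+3$. A *block of height $h$* is an interval $[a2^h,(a+1)2^h)$ of timestamps, where $0\le h\le\lceil\log(W+1)\rceil$. It is *live* while its first timestamp is in $[c-W,c]$. Put $\rho_h=\epsilon4^{-h}/(64\Lambda)$. Each live block $I$ has a level $e_I$ and an estimate $z_I\in G(\rho_h2^{e_I})$, both initially zero. Other blocks are not stored.

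**Procedure** *Insert*$(v,t)$. For each height $h$, visit the live blocks $I$ of that height from newest to oldest:

1. Let $z=z_I+v$ if $t\in I$, and $z=z_I$ otherwise.
2. Let $e\ge e_I$ be the least integer that is at least the level of every newer block of height $h$, and for which $z$ plus the estimates of those blocks is at most $2^e$.
3. If $e\le M$, set $e_I=e$ and round $z$ to $G(\rho_h2^e)$ to obtain $z_I$. Otherwise set $e_I=M+1$ and $z_I=0$.

**Procedure** *Query*$(w)$. Starting at $c-w$, cover the window by consecutive blocks, always taking the largest block that starts at the current point. Return the sum of their estimates.

The blocks used by a query are live and have distinct heights.

### 3.3 Correctness proof

**Lemma 5** *Let $z_0\in G(q)$ and $a\ge0$, and let $z'$ be the rounding of $z_0+a$. Let $\kappa$ be the sum of the squared gaps between $z_0$ and $z'$. For $|\theta|\le1/(2q)$,*

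$$Ee^{\theta(z'-z_0-a)-\theta^2\kappa}\le1.\tag{2}$$

*If also $\theta\ge0$, then*

$$Ee^{\theta(z'-z_0)}\le e^{\theta(1+\theta q)a}.\tag{3}$$

*Proof* Let $z_0+b$ be the largest grid point not exceeding $z_0+a$, and let $g$ be the following gap. Write $a=b+pg$. Then $z'-z_0$ is $b+g$ with probability $p$, and is $b$ otherwise.

For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. The left side of (2) is therefore at most $e^{-\theta pg}(1+p\theta g)\le1$. The left side of (3) equals $e^{\theta b}(1+p(e^{\theta g}-1))$, and (3) follows from $e^u\le1+u+u^2$. ∎

**Lemma 6** *With $\Lambda=\ln(14/\delta)$, the algorithm is an $(\epsilon,\delta)$-sketch.*

*Proof* Let $S$ be the sum in the queried window. If $S=0$ the answer is exact, so assume $S\ge1$. Fix a block $I$ of height $h$ used by the query. Let $\mathcal B$ consist of $I$ and the newer blocks of that height. These blocks receive a total of at most $S$, and no other block affects them.

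Write $q_e=\rho_h2^e$. Choose $e^*\le M$ with $4S\le2^{e^*}<8S$, and put $q^*=q_{e^*}<8\rho_hS$. We analyze a modified process in which the levels in $\mathcal B$ are capped at $e^*$. It agrees with the algorithm unless the estimates in $\mathcal B$ total more than $3S$ at some step.

Every step has the form in Lemma 5. If the level is unchanged, take $z_0$ to be the old estimate. If the level rises, take $z_0=0$.

*The cap is rarely needed.* Let $\theta=1/(4q^*)$ and $\theta_e=\theta(1-2\theta q_e)$. For $e\le e^*$, these numbers decrease with $e$, lie in $[\theta/2,\theta]$, and satisfy $\theta_e(1+\theta_eq_e)\le\theta_{e-1}$. By (3),

$$\exp\Big(\sum_{B\in\mathcal B}\theta_{e_B}z_B-\theta\cdot(\text{total added to }\mathcal B\text{ so far})\Big)$$

is a supermartingale starting at 1. If the estimates total more than $3S$, it exceeds $e^{\theta S/2}$. By the maximal inequality, this has probability at most $e^{-S/(8q^*)}\le e^{-\Lambda2^h}$.

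*The estimate of $I$ is accurate.* The error of $z_I$ is the sum of its rounding errors. Over the life of $I$, each gap of each grid is crossed at most once. The values of $\kappa$ therefore total at most $3\sum_{e\le e^*}q_e^2\le4(q^*)^2$.

Apply (2) at every step with $\theta=\pm1/(2q^*)$. It shows that $E\exp(\theta\cdot\text{error})\le\exp(1)$. By Markov's inequality, the absolute error exceeds $\epsilon S2^{-h-1}$ with probability at most $6e^{-\Lambda2^h}$.

These error allowances sum to at most $\epsilon S$. The total failure probability is at most $\sum_h7e^{-\Lambda2^h}\le14e^{-\Lambda}=\delta$. ∎

### 3.4 Complexity

**Lemma 7** *The sketch always fits in $O(W\log(2+\Lambda K/W))$ bits, whichever way the roundings go.*

*Proof* There are at most $W_h=3W/2^h$ live blocks of height $h$. Their levels are monotone, so consecutive differences of levels sum to at most $M+1$. By Steps 2 and 3, the estimates at any one level $e$ total at most $2^{e+1}$. Hence $\sum_Iz_I/(\rho_h2^{e_I})=O(M/\rho_h)$.

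Store each difference of levels, and the index of each estimate in its grid, in a self-delimiting code of logarithmic length. By concavity, height $h$ takes

$$O\big(W_h\log(2+M/(\rho_hW_h))\big)=O\big(W2^{-h}(h+\log(2+\Lambda K/W))\big)$$

bits. Summing over $h$ proves the lemma. ∎

**Theorem 3** *Let $K\le W=O(K)$. The space complexity of an $(\epsilon,\delta)$-sketch for the asynchronous sum is $\Theta(K\lambda(\delta,V))$. With the all-windows guarantee it is $\Theta(K\lambda(\delta/K,V))$. For synchronous streams it is $\Theta(K)$ under either guarantee.*

*Proof* Lemmas 6 and 7 give $O(K\log\log\frac1\delta)$ bits, and one exact sum per timestamp gives $O(K\log V)$. For all windows, replace $\delta$ by $\delta/(W+1)$. Theorem 2 matches these bounds.

The synchronous upper bound is Lemma 10 below with $r=1$. For the lower bound, use the reduction of Theorem 2 with $n=1$, inserting in timestamp order. After constant amplification, each of $k$ independent uniform bits can be recovered with probability at least $3/4$. Fano's inequality gives $\Omega(k)$ bits. ∎

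## 4 The median

### 4.1 Lower bound

Median queries reveal counts of rectangles in the plane of timestamps and values. The following standard construction of binary nets lets $g$ points advance $\frac12g\log g$ counters independently.

**Lemma 8** *Let $g=2^\ell$. The $g\times g$ grid has $\ell g/2$ rectangles with the following property. For any assignment of bits to them, some set with one point in each row and column has exactly the assigned number of points in each rectangle.*

*Proof* Place one point in each column, and choose the bits of the row numbers starting from the most significant. After $d$ bits we maintain this invariant: in each aligned interval of $2^d$ columns, every $d$-bit prefix occurs exactly once.

An aligned interval of $2^{d+1}$ columns then contains two points with a given prefix $p$, one in each half. Give them opposite next bits, which preserves the invariant. Consider the rectangle formed by the left half and the rows with prefix $p0$. It contains one point or none, according to our choice. There are $g/2$ such choices for each $d<\ell$. ∎

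**Theorem 4** *Let $W\ge\epsilon^{-1}\log N$, $U\ge1/\epsilon$ and $\delta\le\epsilon^2$. An $(\epsilon,\delta)$-sketch for the median of an asynchronous stream uses*

$$\Omega\big(\epsilon^{-1}\log(1/\epsilon)\cdot\log N\cdot\lambda(\delta,N)\big)$$

*bits. If $W\ge N$, this holds even when all timestamps are distinct.*

*Proof* Let $g=2^\ell$ be the largest power of two not exceeding $\gamma/(64\epsilon)$, and let $J=\lfloor\frac14\log N\rfloor$. We solve $\mathrm{Count}(k,n)$ for

$$k=J\ell g/2=\Theta(\epsilon^{-1}\log(1/\epsilon)\log N),\qquad 8/\gamma\le n\le N^{1/4}.$$

Take grids $0,\dots,J-1$. Their rows are the values $1,\dots,g$. Their columns are the timestamps $c-1,\dots,c-gJ$, with grid 0 the newest. Assign a counter to each rectangle of Lemma 8 in each grid.

In every round, encode the bits belonging to grid $j$ by a point set, and insert $2^j$ copies of each point. At the end, the rectangle of a counter $i$ in grid $j$ holds $2^jX_i$ elements. There are at most $ng2^J\le N/2$ elements in all. The size of every window is independent of the input.

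Consider a window of size $S>0$, and let $F$ be the number of its values that are at most $u$, where $1\le u<g$. We estimate $F$ by padding. For a guess $f\in\{0,\dots,S\}$, copy the sketch. Insert into the copy $S-f$ elements of value 1 and $f$ elements of value $g$, all at time $c$.

The window now has $2S$ elements, of which $S+F-f$ are at most $u$. Thus every $\epsilon$-median is at most $u$ if $f<F-2\epsilon S$, and is larger than $u$ if $f>F+2\epsilon S$.

Try the multiples of $\lceil\epsilon S\rceil$ in increasing order. Return the first guess whose answer exceeds $u$, or return $S$ if there is none. This makes at most $2/\epsilon$ queries. If all are answered correctly, it finds $F$ within $3\epsilon S+1$.

The count of a rectangle in grid $j$ is a signed sum of known quantities and at most four such numbers $F$, each with $S\le ng2^{j+1}$. We obtain $X_i$ within $24\epsilon gn+4\le\gamma n$. The failure probability is at most $8\delta/\epsilon\le8\sqrt\delta$.

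Let $n$ be the largest power of four not exceeding $\min\{N^{1/4},\log\frac1{8\sqrt\delta}\}$. Since $\epsilon$ is small, $n\ge\max\{n_0,8/\gamma\}$ and $\log n=\Omega(\lambda(\delta,N))$. Theorem 1(a) gives the bound.

If $W\ge N$, reserve the newest $\lfloor N/2\rfloor$ timestamps for padding. Replace each column of grid $j$ by $n2^j$ consecutive timestamps, of which each round uses $2^j$. ∎

### 4.2 Formal description of the synchronous algorithm

We use the theorem of Gupta et al. [13]. On a stream of $m$ keys from a universe of size $u$, a deterministic sketch of $O(\alpha^{-1}\log(mu))$ bits estimates every rank within $\alpha m$.

Let $q=2^\ell$ be the smallest power of two that is at least $64/\epsilon$. Number the elements in order of arrival. A *run* is an aligned interval of $2^j\le N$ consecutive elements, and its *children* are its two halves.

Split each element into $q$ keys of weight $1/q$. Order keys by value and then by arrival, so that all keys are distinct. Let $r_B(x)$ be the weight of the keys of run $B$ that are at most $x$.

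While $B$ is arriving, feed its keys to the sketch of [13] with $\alpha=1/(2q)$. When $B$ is complete, extract *pivots* and discard that sketch. For $0<a<q$, the pivot $b_a$ is the smallest key in the universe whose estimated weighted rank is at least $a|B|/q$. Put $b_0=-\infty$ and $b_q=+\infty$. The pivots are nondecreasing, and $r_B(b_a)$ is within $2|B|/q$ of $a|B|/q$.

Let $\pi_B(x)$ be the largest $a<q$ with $b_a\le x$. If $a$ is $\pi_B(x)$ rounded down to a multiple of $g$, then

$$b_a\le x,\qquad r_B(x)-r_B(b_a)\le\frac{5g|B|}q,\qquad\Big|r_B(x)-\frac{a|B|}q\Big|\le\frac{5g|B|}q.\tag{4}$$

The *table of $B$ with step $g$* lists $\lfloor\pi_C(b_a)/g\rfloor$ for both children $C$ and all multiples $a<q$ of $g$. It determines the table with step $2g$. Let $g(m)$ be the largest power of two not exceeding $\max\{1,m/\ell\}$.

The sketch keeps the last $q$ elements, and an arrival counter modulo a power of two in $[N,2N)$. For each size $2^j\le N$, it also keeps:

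1. the running sketch of the incomplete run;
2. the pivots of the last two complete runs;
3. if $j\ge1$, the table of the $m$th most recent complete run with step $g(m)$, for each $m\le2q$;
4. the timestamps of the last $2q$ elements whose numbers are multiples of $2^j$, as in the wave of [11].

When a run is completed, the pivots of its children are still present, so its table can be computed. Afterwards the table is only coarsened. Timestamps are stored relative to $c$, or marked as expired.

### 4.3 Correctness proof

**Lemma 9** *For a window of $S\ge1$ elements, the sketch determines a number $\hat S\in[S-S/q,S]$. For every value $x$, it also determines within $62S/q$ how many values in the window are at most $x$.*

*Proof* The window is a suffix of the stream. Let $\hat S$ be the length of the suffix starting at the oldest element of the window recorded in item 4. If $S<2q$, then $\hat S=S$. Otherwise, the spacing $2^j$ with $q2^j\le S<2q2^j$ shows that at most $S/q$ elements are missed.

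It remains to estimate the rank of $x$ among the last $\hat S$ elements. Here $x$ stands for a key larger than all keys of that value. If $\hat S<q$, these elements are stored. Otherwise choose $j\ge\ell$ with $2^j\le\hat S<2^{j+1}$.

The suffix starts in a complete run $B_0$ of size $2^j$. Fewer than $3\cdot2^j$ elements have arrived since the start of $B_0$, so its pivots are stored. The elements after $B_0$ split into runs of distinct sizes at most $2^j$, whose pivots are also stored. By (4) with $g=1$, their total contribution is known within $10\cdot2^j/q$.

Let $B_0\supset B_1\supset\dots\supset B_\ell$ be the successive children containing the first element of the suffix. If $B_i$ is a left child, let $C_i$ be its sibling. The runs $C_i$ are disjoint. They cover the suffix's part of $B_0$ except for at most $|B_\ell|=2^j/q$ elements, which we ignore.

For $i<\ell$, the run $B_i$ is among the last $3\cdot2^i\le2q$ complete runs of its size. Its table with step $g_i=g(3\cdot2^i)$ is therefore available. The numbers $\Delta_i=g_i|B_i|/q$ satisfy

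$$\sum_{i<\ell}\Delta_i\le\sum_{i<\ell}\Big(2^{-i}+\frac3\ell\Big)\frac{2^j}q\le\frac{5\cdot2^j}q.$$

Put $x_{-1}=x$. For $0\le i<\ell$, let $a_i$ be $\pi_{B_i}(x_{i-1})$ rounded down to a multiple of $g_i$. Let $x_i$ be the pivot of $B_i$ with index $a_i$. The sketch finds $a_0$ from the pivots of $B_0$. It finds each later $a_i$ from the table of $B_{i-1}$, because $g_{i-1}$ divides $g_i$. The keys $x_i$ themselves are not needed.

By (4), the same table gives $r_{C_i}(x_{i-1})$ within $5\Delta_{i-1}$. These errors total at most $25\cdot2^j/q$.

We must also account for using $x_{i-1}$ in place of $x$. Moving from $x_{h-1}$ to $x_h$ affects only the runs $C_i$ with $i>h$. They are disjoint subsets of $B_h$, so by (4) their combined rank changes by at most $5\Delta_h$. These errors also total at most $25\cdot2^j/q$.

The overall error is at most $(1+10+1+25+25)S/q$. ∎

### 4.4 Complexity

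**Theorem 5** *A synchronous stream has a deterministic sketch that returns an $\epsilon$-median of every nonempty window and uses*

$$O\big(\epsilon^{-1}\log N\,(\log(NUW)+\log^2(1/\epsilon))\big)$$

*bits.*

*Proof* Return the smallest value whose estimated rank is at least $\hat S/2$. By Lemma 9, at most $S/2+63S/q\le(\frac12+\epsilon)S$ values lie strictly on either side of it.

For each of the $O(\log N)$ sizes, items 1, 2 and 4 take $O(q\log(NUW))$ bits. A table with step $g$ consists of two nondecreasing sequences of $q/g$ integers below $q/g$. Writing their differences in unary takes $O(q/g)$ bits. Since $g(m)\ge m/(2\ell)$, item 3 takes $\sum_{m\le2q}O(q\ell/m)=O(q\ell^2)$ bits per size. The last $q$ elements and the arrival counter fit within the same bound. ∎

## 5 Union of synchronous streams

We now consider an arbitrary interleaving of $r$ synchronous streams, in which every element is labelled with its source.

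**Lemma 10** *If $K\le W=O(K)$, the sum over such a stream has a deterministic sketch of $O(K\log(2r)+r\log V)$ bits.*

*Proof* For each source, buffer its latest timestamp and the exact sum it has sent with that timestamp. When the source moves to a later timestamp, pass the buffer to *Insert*. Expired buffers are dropped. Use $\Lambda=r$ and always round down. A query adds in the buffers that lie in its window.

We use the notation of Lemma 6. Estimates never exceed true sums, so the relevant levels are at most $e^*$. A block of height $h$ receives at most $r2^h$ buffers, and each loses at most $q^*$ to rounding. Changes of level lose at most $\sum_{e\le e^*}q_e\le2q^*$ more. The error of the block is thus at most

$$3r2^hq^*\le24r2^h\rho_hS\le\epsilon S2^{-h-1}.$$

These errors sum to at most $\epsilon S$. Each buffer takes $O(\log V)$ bits, and Lemma 7 bounds the remaining space. ∎

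**Theorem 6** *Let $1\le r\le K\le W=O(K)$. The deterministic space complexity of estimating the sum within relative error $\epsilon$, over a union of $r$ synchronous streams, is $\Theta(K\log(2r)+r\log V)$.*

*Proof* Lemma 10 gives the upper bound. For the lower bound, we assign sources in the reduction of Theorem 2 in two ways.

First, give each round its own source, which sends its elements in timestamp order. Take $n$ to be the largest power of four not exceeding $\min\{r,V^{1/4}\}$. Since $r\le K\le V$, Theorem 1 gives $\Omega(K\log(2r))$ bits if $n\ge n_0$. Otherwise $r=O(1)$, and the synchronous bound $\Omega(K)$ suffices.

Second, use only $\min\{r,k\}=\Theta(r)$ counters, and give each its own source. Each source uses a single timestamp, so it is synchronous. Taking $n=\Theta(V^{1/4})$ gives $\Omega(r\log V)$ bits. ∎

## 6 Conclusions

The sketches of [19] cannot be improved to the synchronous space bounds for all parameters. For the sum with $K\le W=O(K)$, the exact penalty is $\Theta(\min\{\log\log\frac1\delta,\log V\})$. For deterministic medians over polynomial ranges, it is $\Omega(\log\frac1\epsilon)$ when $\epsilon\ge2^{-\sqrt{\log N}}$. In both cases the penalty comes from having to maintain many unfinished counts at once.

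Two questions remain. Our algorithm for the sum matches the lower bound when $W=\Theta(K)$, and we have not determined the joint dependence on $W$ and $\delta$ for wider windows. We also do not know whether Theorem 4 is tight.
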